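# Nonlinear inexact Uzawa algorithms with the optimal worst-case rate among linear-span methods

Claude

*Autonomous unpublished manuscript*

**Summary.** We study symmetric saddle-point problems whose positive definite leading block is inverted only approximately, by a nonlinear solver with relative energy error at most $\delta\in(0,1)$. Let $\kappa$ bound the condition number of the preconditioned Schur complement, let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\rho$ be the positive root of $\rho^2-q(1-\delta)\rho-\delta=0$. We first give an Uzawa algorithm with momentum which, given $\delta$ and spectral bounds, converges with factor $\rho$ per inner solve. We then prove that no deterministic linear-span method has a smaller worst-case factor uniformly in the dimension. Finally, we construct a variant that needs neither $\delta$ nor any eigenvalue estimate. At an additive cost independent of the dimension, its factor can be made arbitrarily close to $\rho$. The corresponding theorem of Hu and Zou requires $\delta<1/3$ and gives a factor $1-O(1/\kappa)$, whereas $1-\rho$ is of order $(1-\delta)/\sqrt\kappa$.

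*Mathematics Subject Classification:* 65F10, 65Y20

## 1 Introduction

We are concerned with iterative methods for the block system

$$\begin{pmatrix}A&B\\B^{\rm t}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in which the $n\times n$ matrix $A$ is symmetric positive definite and the $n\times m$ matrix $B$ has full column rank. Mixed finite element methods and constrained quadratic minimization are typical sources of such systems.

Let $\hat C$ be a symmetric positive definite preconditioner for the Schur complement $C=B^{\rm t}A^{-1}B$, and let $0<\mu\le L$ satisfy

$$\mu(\hat Cw,w)\le(Cw,w)\le L(\hat Cw,w)\qquad\forall w\in R^m.\tag{1.2}$$

We put $\kappa=L/\mu$, and write $\|v\|_H=(Hv,v)^{1/2}$ for positive definite $H$. In place of $A^{-1}$ we have a map $\Psi:R^n\to R^n$, in general nonlinear, such that

$$\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\|A^{-1}\phi\|_A\qquad\forall\phi\in R^n\tag{1.3}$$

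for some $\delta\in(0,1)$. A few steps of the preconditioned conjugate gradient (PCG) method define such a map. We assume exact arithmetic, count the evaluations of $\Psi$, and measure the error of a pair $(x',y')$ by

$$E(x',y')=\|x'-x\|_A+\|y'-y\|_C.$$

The basic iteration in this setting is the following.

**Algorithm 1.1** *(nonlinear inexact Uzawa).* Starting from $(x_0,y_0)$, compute

$$x_{i+1}=x_i+\Psi(f-Ax_i-By_i),\qquad y_{i+1}=y_i+\hat C^{-1}(B^{\rm t}x_{i+1}-g).$$

For $\hat C$ scaled so that $L=1$, Bramble, Pasciak and Vassilev [2] proved convergence when $\delta<1/(2\kappa+1)$. Cheng [3] and Hu and Zou [7] weakened this condition to $\delta<1/3$, and Bacuta [1] treated Hilbert spaces.

To dispense with the scaling, Hu and Zou combined Algorithm 1.1 with a steepest descent step. Their main theorem [7, Theorem 3.1] gives convergence without eigenvalue estimates, provided the two inner solves in each iteration have accuracies below $1/3$ and $1/2$. The factor obtained is $1-O(1/\kappa)$. Their conjugate gradient variant [7, Theorem 4.1] also needs $\delta<1/3$, together with a contraction hypothesis that is verified there only for linear $\Psi$; see [8] for a further development. Ito, Xiang and Zou [9] admit less accurate inner solvers by damping the update of $y$. The admissible damping depends on the quality of the solver, and the rates remain of steepest descent type.

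With exact inner solves, PCG for the Schur complement has the worst-case factor

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Perturbation theories for inner–outer iterations [6, 16] recover fast outer convergence when the inner tolerances are small enough. On the other hand, a variable preconditioner can destroy the acceleration of PCG altogether [10].

For constrained minimization with exact gradients, which corresponds to a fixed linear preconditioner for $A$, methods of optimal order are known [15], and algorithms have been synthesized by analytic interpolation [13]. Accurate inner solves can also be avoided with exact gradients when the dual block has small dimension [4]. To our knowledge, the best rate attainable under (1.2)–(1.3) has not been determined.

We show that this rate is

$$\rho=\rho(\delta,\kappa)=\frac{q(1-\delta)+\sqrt{q^2(1-\delta)^2+4\delta}}{2}.\tag{1.4}$$

More precisely, we prove the following for all $\delta\in(0,1)$ and $\kappa\ge1$.

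- Given $\delta,\mu,L$, a short recurrence reduces the error by at least the factor $17\kappa^{5/2}\delta^{-1}\rho^{k+1}$ in $k$ evaluations of $\Psi$ (Theorem 2.1).
- No deterministic linear-span method, whatever its memory, guarantees a factor below $\rho^k/12$ for all dimensions and all maps satisfying (1.3) (Theorem 3.1).
- Without knowledge of $\delta,\mu,L$, a prescribed budget of $k$ evaluations gives the factor $\rho^{k-o(k)}$, where the $o(k)$ term depends only on $k,\delta,\kappa$ (Theorem 4.1 and Remark 4.1).

The third statement is the direct counterpart of [7, Theorem 3.1]. It uses the same operations and no more information, covers every $\delta<1$, and has the best possible exponential rate in the sense of the second statement.

Section 2 presents the recurrence and its analysis, and Sect. 3 the lower bound. The algorithm without estimates is the subject of Sect. 4. In Sect. 5 we compare the resulting bounds with those of [7].

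## 2 New algorithm I: the nonlinear inexact Uzawa method with momentum

In this section $\delta$, $\mu$ and $L$ are taken to be known. Set

$$d=\frac\delta\rho,\qquad \Lambda=\frac{\sqrt\kappa}{1-\delta},\qquad \tau=\frac{1-\delta}{(1+\delta)\sqrt{\mu L}}.$$

By (1.4) we have $0<d\le\sqrt\delta\le\rho<1$ and $\rho-d=q(1-\delta)$. Hence

$$(1\pm\rho)(1\mp d)=(1-\delta)(1\pm q),\qquad \sqrt\kappa=\frac{(1+\rho)(1-d)}{(1-\rho)(1+d)}.\tag{2.1}$$

Since $\kappa^{-1/2}\le1-q\le2\kappa^{-1/2}$, it follows that

$$\frac1{2\Lambda}\le1-\rho\le\frac2\Lambda,\qquad 1-\rho^2\ge\frac1\Lambda,\qquad \tau L\le\frac\kappa\Lambda\le\kappa(1-\rho^2).\tag{2.2}$$

We modify Algorithm 1.1 by adding a momentum term and evaluating the residual at affine combinations of the last three iterates.

**Algorithm 2.1** *(nonlinear inexact Uzawa with momentum).* Given $(x_0,y_0)$, put

$$x_i=x_0,\qquad y_i=y_0+i\tau\hat C^{-1}(B^{\rm t}x_0-g)\tag{2.3}$$

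for $i=-1,-2$. For $i=0,1,\dots$ do the following.

*Step 1.* Form

$$\tilde x_i=\frac{(1-\rho^2)x_i+(\rho^2-\delta^2)x_{i-1}-\rho^2(1-\delta^2)x_{i-2}}{(1-\rho^2)(1-\delta^2)},\qquad \tilde y_i=\frac{y_i-2\delta y_{i-1}+\delta^2y_{i-2}}{(1-\delta)^2}.\tag{2.4}$$

*Step 2.* Evaluate $p_i=\Psi(f-A\tilde x_i-B\tilde y_i)$ and set

$$x_{i+1}=x_i+\rho^2(x_{i-1}-x_{i-2})+(1-\rho^2)p_i,\tag{2.5}$$

$$y_{i+1}=y_i+\tau\hat C^{-1}(B^{\rm t}x_{i+1}-g).\tag{2.6}$$

The output after $k$ iterations is

$$\bar x_k=\frac{x_k-\rho^2x_{k-2}}{1-\rho^2},\qquad \bar y_k=\frac{y_k-\rho^2y_{k-2}}{1-\rho^2}.$$

As in Algorithm 1.1, an iteration applies each of $\Psi$, $A$, $B$, $B^{\rm t}$ and $\hat C^{-1}$ once.

**Theorem 2.1** *Let (1.2) and (1.3) hold with $0<\delta<1$. Then Algorithm 2.1 satisfies*

$$E(\bar x_k,\bar y_k)\le\frac{17\kappa^{5/2}}{\delta}\,\rho^{k+1}E(x_0,y_0),\qquad k=0,1,\dots\tag{2.7}$$

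*Remark 2.1* We have $\rho\to q$ as $\delta\to0$. For fixed $\delta$ and $\kappa\to\infty$, (2.1) gives

$$1-\rho\sim\frac{1-\delta}{1+\delta}\cdot\frac2{\sqrt\kappa}.$$

Thus inexactness asymptotically multiplies the number of solves in the PCG bound by $(1+\delta)/(1-\delta)$. The expression (1.4), with $1-1/\kappa$ in place of $q$, occurs in [2] as a bound for the *linear* inexact Uzawa method with a one-sidedly scaled preconditioner for $A$. The value $\sqrt\delta$ at $\kappa=1$ agrees with the rate noted in [9] for clustered spectra.

The proof uses exponentially weighted norms and a frequency-domain inequality, as in the control-theoretic analysis of iterations [11, 17]. The constant in (2.7) has not been optimized.

For the rest of this section $\|\cdot\|$ means $\|\cdot\|_A$. The maps $G=A^{-1}B$ and $G^*=\hat C^{-1}B^{\rm t}$ are adjoint with respect to the $A$- and $\hat C$-inner products, and $\|Gw\|=\|w\|_C$. The operator $T=GG^*$ is $A$-selfadjoint, with spectrum in $\{0\}\cup[\mu,L]$. Let $P$ be the $A$-orthogonal projection onto its range, which is also the range of $G$.

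For a sequence $a=(a_i)_{i\in\mathbb Z}$ we define

$$(\zeta a)_i=a_{i-1},\qquad |||a|||_k^2=\sum_{i\le k}\rho^{-2i}\|a_i\|^2.$$

The sum is finite if $a_i$ grows at most linearly as $i\to-\infty$. With $\gamma=(1-\rho^2)/\sqrt{\mu L}$, introduce the polynomials

$$\begin{aligned}N(\zeta)&=(1-\zeta)^2(1-\rho^2\zeta^2),\\ M_\lambda(\zeta)&=(1-\zeta)(1-\rho^2\zeta)(1-\delta^2\zeta^2)+\gamma\lambda\zeta(1-\delta\zeta)^2.\end{aligned}$$

We write $M_T$ when $\lambda$ is replaced by $T$. Theorem 2.1 rests on the following inequality.

**Lemma 2.1** *Let $\chi$ be a sequence in $R^n$ growing at most linearly as $i\to-\infty$. Put $w=(1-\rho^2\zeta^2)\chi$ and*

$$Z_k=\big(\|w_k-w_{k-1}\|^2+\|P(w_k-\rho^2w_{k-1})\|^2\big)^{1/2}.$$

*Then*

$$|||M_T\chi|||_k^2\ge\delta^2|||N\chi|||_k^2+d^2(1-\rho^2)\rho^{-2k}Z_k^2.\tag{2.8}$$

*Proof of Theorem 2.1.* Extend (2.3) and (2.4) to all $i<0$, and put $p_i=0$ for these $i$. Then (2.5) and (2.6) hold for every integer $i$.

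Since $G^*$ is onto, we can choose $\chi_0$ with $(1-\rho^2)\tau G^*\chi_0=y_0-y$. Define the other $\chi_i$ by the first of the relations

$$x_i-x=(1-\rho^2)(\chi_i-\chi_{i-1}),\qquad y_i-y=(1-\rho^2)\tau G^*\chi_i.$$

The second then follows from (2.6). For $i\le0$ the vector $\chi_i$ is affine in $i$, so Lemma 2.1 applies. With $w$ as in that lemma,

$$\bar x_k-x=w_k-w_{k-1},\qquad \bar y_k-y=\tau G^*w_k,\qquad p_{i-1}=(N\chi)_i.\tag{2.9}$$

Next let

$$v_i=A^{-1}(f-A\tilde x_i-B\tilde y_i)=-(\tilde x_i-x)-G(\tilde y_i-y),\qquad \xi_i=p_i-(1-\delta^2)v_i.$$

Expanding the squares and using (1.3), we find

$$\|\xi_i\|^2-\delta^2\|p_i\|^2=(1-\delta^2)\big(\|p_i-v_i\|^2-\delta^2\|v_i\|^2\big)\le0\qquad(i\ge0).\tag{2.10}$$

The coefficients of each combination in (2.4) sum to one. Therefore

$$-(1-\delta^2)v=\big[(1-\rho^2)+(\rho^2-\delta^2)\zeta-\rho^2(1-\delta^2)\zeta^2\big](1-\zeta)\chi+\gamma T(1-\delta\zeta)^2\chi.$$

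Together with (2.9) and the identity

$$(1-\zeta)(1-\rho^2\zeta^2)+(1-\rho^2)\zeta+(\rho^2-\delta^2)\zeta^2-\rho^2(1-\delta^2)\zeta^3=(1-\rho^2\zeta)(1-\delta^2\zeta^2),$$

this shows that $\xi_{i-1}=(M_T\chi)_i$. Now (2.8) and (2.10) give, for $k\ge0$,

$$d^2(1-\rho^2)\rho^{-2k}Z_k^2\le(1-\delta^2)^2\sum_{j\ge0}\rho^{2j}\|v_{-1-j}\|^2.\tag{2.11}$$

To estimate the right-hand side, write $E_0=E(x_0,y_0)$. For $i<0$ we have

$$\tilde x_i=x_0,\qquad \tilde y_i=y_0+\Big(i+\frac{2\delta}{1-\delta}\Big)\tau G^*(x_0-x).$$

Since $\tau L(1+\delta)/(1-\delta)=\sqrt\kappa$, (2.2) yields

$$\|v_{-1-j}\|\le(1+\sqrt\kappa+j\tau L)E_0\le\kappa\big(2+j(1-\rho^2)\big)E_0.$$

By Minkowski's inequality and $\sum_jj^2\rho^{2j}\le2(1-\rho^2)^{-3}$, the sum in (2.11) is at most $(2+\sqrt2)^2\kappa^2E_0^2/(1-\rho^2)$. Moreover $(1-\delta^2)/(1-\rho^2)\le2\sqrt\kappa$ by (2.2). Hence

$$Z_k\le7\kappa^{3/2}\delta^{-1}\rho^{k+1}E_0.$$

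By (2.9), $\|\bar x_k-x\|\le Z_k$. From $(1-\rho^2)w_k=(w_k-\rho^2w_{k-1})-\rho^2(w_k-w_{k-1})$ and (2.2) we also get

$$\|\bar y_k-y\|_C=\tau\|Tw_k\|\le\kappa(1-\rho^2)\|Pw_k\|\le\sqrt2\,\kappa Z_k.$$

As $7(1+\sqrt2)<17$, this proves (2.7). □

*Proof of Lemma 2.1.* Expanding in an $A$-orthonormal eigenbasis of $T$, we may assume that $\chi$ is scalar and $T=\lambda\in\{0\}\cup[\mu,L]$.

We first regard $\zeta$ as a complex variable. Put $z=\rho\zeta$ and $\omega(z)=1+\rho^2-\rho(z+z^{-1})$. Then $\delta\zeta=dz$ and $(1-\zeta)(1-\rho^2\zeta)=-\zeta\omega(z)$, so

$$M_\lambda=\zeta(1-dz)\big[\gamma\lambda(1-dz)-\omega(z)(1+dz)\big].\tag{2.12}$$

On $|z|=1$ the function $\omega$ is real, with $\omega=|1-\rho^2\zeta|^2=\rho^2|1-\zeta|^2$, and $|N|=2\rho^{-2}\omega|\operatorname{Im}z|$. Replacing the factor $1-dz$ in front of the bracket by its conjugate does not change the modulus. Taking the imaginary part, we obtain

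$$|M_\lambda|=\frac1\rho\Big|\gamma\lambda|1-dz|^2-\omega\,(1+dz)(1-d\bar z)\Big|\ge\frac{2d}\rho\,\omega|\operatorname{Im}z|=\delta|N|\qquad(|z|=1).\tag{2.13}$$

We claim that $M_\lambda$ has no zero in $|z|<1$ when $\lambda\in[\mu,L]$. As $M_\lambda(0)=1$, such a zero would satisfy $z\ne0$ and, by (2.12),

$$\gamma\lambda\frac{1-dz}{1+dz}=\omega(z).\tag{2.14}$$

The imaginary parts of the two sides are $-2\gamma\lambda d\operatorname{Im}z/|1+dz|^2$ and $\rho(|z|^{-2}-1)\operatorname{Im}z$. Thus $z$ is real. By (2.1),

$$\gamma\mu=(1-\rho)^2\frac{1+d}{1-d},\qquad \gamma L=(1+\rho)^2\frac{1-d}{1+d}.$$

If $0<z<1$, the left side of (2.14) exceeds $(1-\rho)^2$, while $\omega(z)<(1-\rho)^2$. If $-1<z<0$, the left side is less than $(1+\rho)^2$, while $\omega(z)>(1+\rho)^2$. This proves the claim.

Now define

$$Q_1=d(1-\rho^2\zeta)(1-\zeta)(1-\rho^2\zeta^2),\qquad Q_2=\frac d\rho(1-\rho^2\zeta)^2(1-\rho^2\zeta^2).$$

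Both have modulus $\delta|N|$ on $|z|=1$. Let $Q=Q_1$ if $\lambda=0$ and $Q=Q_2$ otherwise, and put $F=Q/M_\lambda$.

The rational function $F$ has no pole in $|z|<1$. This follows from the claim when $\lambda\ne0$, and from $F=d(1-z^2)/(1-d^2z^2)$ when $\lambda=0$. By (2.13), its singularities on $|z|=1$ are removable and $|F|\le1$ there.

Let $\hat\chi=\sum_{i\le k}\chi_i\zeta^i$, an element of $L^2$ on the circle $|\zeta|=1/\rho$ with normalized measure. Let $\Pi$ be the orthogonal projection that discards the powers above $k$. Since $F$ contains only nonnegative powers, Parseval's identity gives

$$|||Q\chi|||_k=\big\|\Pi\big(F\,\Pi(M_\lambda\hat\chi)\big)\big\|_{L^2}\le|||M_\lambda\chi|||_k.\tag{2.15}$$

Finally, every scalar sequence satisfies

$$(a_i-\rho^2a_{i-1})^2-\rho^2(a_i-a_{i-1})^2=(1-\rho^2)(a_i^2-\rho^2a_{i-1}^2).$$

After multiplication by $\rho^{-2i}$ the right side telescopes. Summing over $i\le k$, first with $a=(1-\zeta)w$ and then with $a=(1-\rho^2\zeta)w$, we get

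$$\begin{aligned}|||Q_1\chi|||_k^2&=\delta^2|||N\chi|||_k^2+d^2(1-\rho^2)\rho^{-2k}(w_k-w_{k-1})^2,\\ |||Q_2\chi|||_k^2&=|||Q_1\chi|||_k^2+d^2(1-\rho^2)\rho^{-2k-2}(w_k-\rho^2w_{k-1})^2.\end{aligned}$$

With (2.15), these identities give (2.8) in both cases. □

## 3 Optimality of the convergence factor

We now specify the methods with which Algorithm 2.1 is compared. We take $(x_0,y_0)=(0,0)$; for another starting pair, $f$ and $g$ are replaced by the initial residuals. When $\Psi$ has been evaluated at $\phi_1,\dots,\phi_j$, put

$$X_j=\operatorname{span}\{\Psi(\phi_1),\dots,\Psi(\phi_j)\},\qquad Y_j=\hat C^{-1}\big(\operatorname{span}\{g\}+B^{\rm t}X_j\big),$$

with $X_0=\{0\}$. A *linear-span method* is a deterministic rule which selects

$$\phi_{j+1}\in\operatorname{span}\{f\}+AX_j+BY_j\tag{3.1}$$

and after $k$ evaluations returns a pair in $X_k\times Y_k$. Its choices may depend in any way on $A,B,\hat C,f,g,\delta$ and on the values of $\Psi$ already obtained.

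This class contains Algorithms 1.1 and 2.1, both algorithms proposed in [7], and flexible Krylov methods with block preconditioners built from $\Psi$ and $\hat C^{-1}$. It excludes the use of a second approximate inverse of $A$, including the identity.

**Theorem 3.1** *Let $0<\delta<1$, $0<\mu\le L$ and $k\ge1$. There are a system (1.1) with nonzero solution, of dimension depending on $k$ and $\delta$, and a preconditioner satisfying (1.2), with the following property. For every linear-span method there is a map $\Psi$ satisfying (1.3) for which the pair returned after $k$ evaluations obeys*

$$E(x_k,y_k)\ge\frac1{12}\,\rho^kE(0,0).\tag{3.2}$$

*Remark 3.1* By Theorems 2.1 and 3.1, the $k$-th root of the minimax relative error over this class tends to $\rho$. The worst case is taken over all maps satisfying (1.3). Particular solvers, such as a fixed linear one, may allow faster convergence.

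Our example uses the tridiagonal Toeplitz operator of the classical lower bound for gradient methods [12]. As in [10], the inner solver is chosen in response to the method. The additional step is to steer the method through a chain of spaces of rational functions whose poles depend on its choices.

Let $H^2$ be the Hilbert space of power series in $z$ with real square-summable coefficients. In this section $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $H^2$, and $S$ is multiplication by $z$. For $-1<a<1$ put

$$s_a=\frac1{1-az},\qquad b_a=\frac{z-a}{1-az}.$$

Then $(u,s_a)=u(a)$ and $\|s_a\|^2=1/(1-a^2)$. If $\Theta$ is a finite product of factors $b_a$, multiplication by $\Theta$ is an isometry, and we let $K(\Theta)$ be the orthogonal complement of $\Theta H^2$. We need the standard facts (see [5])

$$K(b_a)=\operatorname{span}\{s_a\},\qquad K(\Theta\Theta')=K(\Theta)\oplus\Theta K(\Theta'),\qquad S^*K(\Theta)\subset K(\Theta).$$

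Since $b_0=z$, they imply $K(z\Theta)=K(\Theta)\oplus\operatorname{span}\{\Theta\}$ and $SK(\Theta)\subset K(z\Theta)$. Consequently the selfadjoint operator

$$J=(I-qS^*)(I-qS)=(1+q^2)I-q(S+S^*)$$

satisfies

$$(1-q)^2I\le J\le(1+q)^2I,\qquad JK(\Theta)\subset K(z\Theta).\tag{3.3}$$

The next lemma supplies a vector that is hard to approximate.

**Lemma 3.1** *Let $\psi(a)=(q+a)/(1+qa)$. There is a unit vector $y\in K(zb_q)$ such that, for every $\Theta=b_qb_{-a_1}\cdots b_{-a_k}$ with $a_j\in(0,1)$,*

$$\operatorname{dist}\big(y,JK(\Theta)\big)\ge\frac15\prod_{j=1}^k\psi(a_j).$$

*Proof of Theorem 3.1.* We begin with the system. Let $\vartheta=(5/6)^{1/k}$ and $\mathcal A=\{\vartheta,\vartheta^2,\dots,\vartheta^l\}$, where $l$ is the least integer with $\vartheta^l\le\delta$. For every $t\in[\delta,1]$ the set $\mathcal A$ meets $[\vartheta t,t]$. Identify the finite-dimensional space

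$$V=K\Big(zb_q\prod_{a\in\mathcal A}b_{-a}^{\,k}\Big)$$

with $R^n=R^m$ by an orthonormal basis. Take $A=B=I$, and let $\hat C^{-1}$ be $\mu(1-q)^{-2}$ times the compression of $J$ to $V$. Then $C=I$, and (1.2) follows from (3.3).

Let $x=s_q/\|s_q\|$, take $y$ from Lemma 3.1, and put $f=x+y$ and $g=x$. The solution of (1.1) is $(x,y)$, and $E(0,0)=2$.

We define $\Psi$ along the run of the method. At the same time we construct numbers $c_j\in[\delta,1]$ and $a_j\in\mathcal A$ with $a_j\ge\vartheta\delta/c_j$, subspaces $U_j$, and unit vectors $e_j$. With $\Theta_j=b_qb_{-a_1}\cdots b_{-a_j}$, they will satisfy

$$K(\Theta_j)=U_j\oplus\operatorname{span}\{e_j\},\qquad X_j\subset U_j,\qquad (x,e_j)=c_1\cdots c_j.\tag{3.4}$$

All direct sums here are orthogonal. For $j=0$ take $U_0=\{0\}$ and $e_0=x$.

Whenever (3.4) holds with $j\le k$, we have $g\in K(\Theta_j)$ and $f\in K(z\Theta_j)\subset V$. Hence (3.3) gives

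$$Y_j\subset JK(\Theta_j)\subset K(z\Theta_j).\tag{3.5}$$

Suppose that $j<k$. By (3.1) and (3.5), $\phi_{j+1}\in K(z\Theta_j)$, so we can write

$$\phi_{j+1}=u+rv,\qquad v=\alpha e_j+\beta\Theta_j,$$

where $u\in U_j$, $r\in R$, $\alpha^2+\beta^2=1$ and $\beta\ge0$. Note that $v$ is a unit vector orthogonal to $u$.

Put $\eta=\sqrt{1-\delta^2}$ and $c=c_{j+1}=\sqrt{1-\eta^2\alpha^2}\in[\delta,1]$. Choose $a=a_{j+1}\in\mathcal A$ with $\vartheta\delta/c\le a\le\delta/c$. The unit vector $\nu=\sqrt{1-a^2}\,\Theta_js_{-a}$ spans the orthogonal complement of $K(\Theta_j)$ in $K(\Theta_{j+1})$, and $(\nu,\Theta_j)=\sqrt{1-a^2}$. Define

$$p=\eta\alpha e_j+c\nu,\qquad e_{j+1}=ce_j-\eta\alpha\nu,\qquad U_{j+1}=U_j\oplus\operatorname{span}\{p\}.$$

The vectors $p$ and $e_{j+1}$ are orthonormal, and $(x,e_{j+1})=c(x,e_j)$ because $x\perp\nu$. Since $ca\le\delta$ and $c^2-\delta^2=\eta^2\beta^2$,

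$$(p,v)=\eta\alpha^2+\beta\sqrt{c^2-c^2a^2}\ge\eta\alpha^2+\eta\beta^2=\eta.$$

It follows that $\|\eta p-v\|^2\le1-\eta^2=\delta^2$. If $\phi_{j+1}$ has not occurred before, set $\Psi(\phi_{j+1})=u+r\eta p\in U_{j+1}$. Then

$$\|\Psi(\phi_{j+1})-\phi_{j+1}\|\le\delta|r|\le\delta\|\phi_{j+1}\|.$$

If it has occurred before, retain the earlier value, which lies in $U_j$. In both cases (3.4) holds for $j+1$. After $k$ steps, put $\Psi(\phi)=\phi$ at all remaining arguments. The resulting map satisfies (1.3).

It remains to estimate the error. Let $t=(c_1\cdots c_k)^{1/k}$. Since $x_k\in U_k$, (3.4) gives

$$\|x-x_k\|\ge t^k.\tag{3.6}$$

The function $\psi$ is increasing and satisfies $\psi(\vartheta a)\ge\vartheta\psi(a)$. Also, $s\mapsto\log\psi(e^s)$ is convex for $s\le0$, since its second derivative is

$$qe^s\big[(q+e^s)^{-2}-(1+qe^s)^{-2}\big]\ge0.$$

Thus (3.5), Lemma 3.1 and Jensen's inequality yield

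$$\|y-y_k\|\ge\frac{\vartheta^k}5\prod_{j=1}^k\psi(\delta/c_j)\ge\frac16\,\psi(\delta/t)^k.\tag{3.7}$$

The equation defining $\rho$ is equivalent to $\psi(\delta/\rho)=\rho$. Using (3.6) if $t\ge\rho$ and (3.7) if $t<\rho$, we obtain $E(x_k,y_k)\ge\rho^k/6$, which is (3.2). □

*Proof of Lemma 3.1.* Let $w=(b_q+2-q)s_q$. From $S^*b_q=(1-q^2)s_q$ and $1=(1-q^2)s_q-qb_q$ we get

$$Jw=(I-qS^*)(b_q+2-q)=(1-q)^2\big[b_q+2(1+q)s_q\big].$$

Hence $Jw\in K(zb_q)$ and $0<\|Jw\|\le5(1-q)^2\|s_q\|$. Put $y=Jw/\|Jw\|$.

The vector $\Theta s_q$ has norm $\|s_q\|$ and is orthogonal to $K(\Theta)$, which contains $s_q$. Therefore

$$(w,\Theta s_q)=(b_qs_q,\Theta s_q)=(s_q,b_{-a_1}\cdots b_{-a_k}s_q)=\|s_q\|^2\prod_{j=1}^k\psi(a_j).$$

So $\operatorname{dist}(w,K(\Theta))\ge\|s_q\|\prod_j\psi(a_j)$. The assertion follows because $\|Ju\|\ge(1-q)^2\|u\|$ for all $u$. □

*Remark 3.2* The choice $A=B=I$ is only a choice of bases. Invertible linear substitutions for $x$ and $y$, with the induced changes in the data and in $\Psi$, preserve (1.2), (1.3), (3.1) and $E$. They turn $A$ into any symmetric positive definite matrix of the same order, and $B$ into any invertible one.

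## 4 New algorithm II: approaching the optimal factor without a priori estimates

The attraction of the steepest descent variant in [7] is that it needs no spectral information. We now recover this property, and do not use the value of $\delta$ either. Parameters on a logarithmic grid are tried in the order of the rates they promise, and each choice is kept until it fails to deliver its rate. Grid searches over restart schemes are familiar in optimization (see, e.g., [14]). With our ordering, the cost of the search is additive.

Choose $0\ne r\in R^m$, taking $r=g-B^{\rm t}x_0$ if this vector is nonzero, and compute

$$s=\hat C^{-1}r,\qquad \theta=\frac{(\Psi(Bs),Bs)}{(r,s)}.$$

This quotient also underlies the relaxation parameter of [7]. By (1.3), its numerator differs from $(Cs,s)$ by at most $\delta(Cs,s)$. Thus

$$(1-\delta)\mu\le\theta\le2L.\tag{4.1}$$

Progress is monitored by the residual measure

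$$R(x',y')=\|\Psi(f-Ax'-By')\|_A+\theta^{-1/2}\|B^{\rm t}x'-g\|_{\hat C^{-1}},$$

which costs one evaluation of $\Psi$.

Fix a grid width $h\in(0,\frac12]$. A *trial* is a triple

$$\pi=(\delta_\pi,\mu_\pi,L_\pi)=\big(1-e^{-ah},\ \theta e^{bh},\ \theta e^{ch}\big),$$

where $a,b,c$ are integers with $a\ge1$, $b\le\min\{a,c\}$ and $c\ge-1/h$. Let $\kappa_\pi,q_\pi,\rho_\pi,\Lambda_\pi$ be the associated quantities.

We have $\Lambda_\pi=e^{jh/2}$ with $j=2a+c-b$. For given $j$, the integers $a$ and $b$ satisfy $1\le a\le j/2$ and $-j-1/h\le b\le j/2$, and they determine $c$. Hence

$$\#\{\pi:\Lambda_\pi=e^{jh/2}\}\le j(j+1/h).\tag{4.2}$$

By (2.2), only finitely many $\rho_\pi$ lie below any number smaller than one. We can therefore list the trials in nondecreasing order of $\rho_\pi$. Let $\ell_\pi$ be the least positive integer $\ell$ such that

$$153\,\Lambda_\pi^7\,\delta_\pi^{-1}\rho_\pi^{h\ell}\le1.\tag{4.3}$$

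**Algorithm 4.1** *(nonlinear inexact Uzawa with momentum and restarts).* Take $(x_0,y_0)$ as the current pair, compute $\theta$ and $R_{\rm cur}=R(x_0,y_0)$, and let $\pi$ be the first trial. Repeat the following cycle.

*Step 1.* Starting afresh from the current pair, run $\ell_\pi-1$ iterations of Algorithm 2.1 with the parameters $\pi$. For the output $(x',y')$ compute $R'=R(x',y')$.

*Step 2.* If $R'\le\rho_\pi^{(1-h)\ell_\pi}R_{\rm cur}$, accept $(x',y')$ as the current pair and set $R_{\rm cur}=R'$. Otherwise keep the current pair and pass to the next trial.

A cycle uses $\ell_\pi$ evaluations of $\Psi$, and only a fixed number of vectors is stored.

**Theorem 4.1** *Let (1.2) and (1.3) hold with constants $0<\mu\le L$ and $0<\delta<1$, none of which need be known. After $k$ evaluations of $\Psi$, the current pair $(x^{(k)},y^{(k)})$ of Algorithm 4.1 satisfies*

$$E(x^{(k)},y^{(k)})\le9\Lambda^2\rho^{\sigma(k-k_0)}E(x_0,y_0),\tag{4.4}$$

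*where*

$$\sigma=\frac{1-h}{1+7h/\delta},\qquad k_0=c_0h^{-4}\Lambda\log^3(\Lambda/h),$$

*and $c_0$ is an absolute constant.*

*Remark 4.1* Two choices of $h$ are of interest.

(i) Let $h=\frac12$. We may apply the theorem with $\max\{\delta,\frac12\}$ in place of $\delta$, which at most doubles $\Lambda$ and gives $\sigma\ge1/16$. By (2.2), the error is reduced by a factor $\varepsilon\in(0,1)$ within

$$O\Big(\frac{\sqrt\kappa}{1-\delta}\Big(\log\frac1\varepsilon+\log^3\frac{2\sqrt\kappa}{1-\delta}\Big)\Big)$$

evaluations, with an absolute implied constant.

(ii) For a prescribed budget of $k\ge32$ evaluations, let $h=k^{-1/5}$. Then (4.4) gives the factor $\rho^{k-O(k^{4/5}\log^3k)}$, with an implied constant depending only on $\delta$ and $\kappa$. This matches the exponential rate in Theorem 3.1.

For the proof we need the equivalence of $R$ and $E$.

**Lemma 4.1** *For every pair $(x',y')$ we have $R\le3\Lambda E$ and $E\le3\Lambda R$.*

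*Proof of Theorem 4.1.* We first find a trial that is never rejected. Take the least $a$ with $1-e^{-ah}\ge\delta$, the greatest $b$ with $\theta e^{bh}\le\mu$, and the least $c$ with $\theta e^{ch}\ge L$. Clearly $a\ge1$ and $b\le c$, and (4.1) gives $b\le a$ and $c\ge-1/h$. So these integers define a trial, whose quantities we mark by an asterisk. They satisfy

$$e^{-h}(1-\delta)\le1-\delta_*\le1-\delta,\qquad \kappa\le\kappa_*\le e^{2h}\kappa,\qquad \Lambda\le\Lambda_*\le e\Lambda.\tag{4.5}$$

Assumptions (1.2) and (1.3) hold with the parameters of this trial. For any cycle that uses it, Theorem 2.1, Lemma 4.1 and (4.3) give

$$R'\le9\Lambda^2\cdot17\kappa_*^{5/2}\delta_*^{-1}\rho_*^{\ell_*}R_{\rm cur}\le153\Lambda_*^7\delta_*^{-1}\rho_*^{\ell_*}R_{\rm cur}\le\rho_*^{(1-h)\ell_*}R_{\rm cur}.$$

The cycle is therefore accepted. Hence every trial used has $\rho_\pi\le\rho_*$, and then $\Lambda_\pi\le4\Lambda_*\le11\Lambda$ by (2.2).

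We next count the evaluations outside accepted cycles. Two are spent at the start, and each trial accounts for at most one rejected or unfinished cycle. Since $\delta_\pi\ge h/2$ and $\log(1/\rho_\pi)\ge1/(2\Lambda_\pi)$, the trials used have

$$\ell_\pi=O\big(h^{-1}\Lambda_\pi\log(\Lambda/h)\big).$$

By (4.2), each value $\Lambda_\pi=e^{jh/2}\le11\Lambda$ occurs for $O(h^{-2}\log^2(\Lambda/h))$ trials. These distinct values form a geometric progression with sum $O(\Lambda/h)$. All the implied constants are absolute, so at most $k_0$ evaluations lie outside accepted cycles.

Every accepted cycle of length $\ell$ multiplies $R_{\rm cur}$ by at most $\rho_*^{(1-h)\ell}$. By Lemma 4.1,

$$E(x^{(k)},y^{(k)})\le9\Lambda^2\rho_*^{(1-h)\max\{k-k_0,0\}}E(x_0,y_0).\tag{4.6}$$

It remains to compare $\rho_*$ with $\rho$. For fixed $t\in(0,1)$, the expression $t^2-q(1-\delta)t-\delta$ decreases in both $q$ and $\delta$, so $\rho_*\ge\rho$. From (4.5) we have $\delta_*\le\delta+h$ and $1-q_*\ge e^{-h}(1-q)$. Using (2.1), and $e^{2h}\le1+4h\le3$, we find

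$$\frac{1-\rho}{1-\rho_*}\le e^{2h}\,\frac{1+\delta_*/\rho_*}{1+\delta/\rho}\le(1+4h)\Big(1+\frac h\rho\Big)\le1+\frac{7h}\rho.$$

Since $\rho^2\ge\delta$, it follows that

$$\frac{\log(1/\rho)}{\log(1/\rho_*)}=1+\frac{\log(\rho_*/\rho)}{\log(1/\rho_*)}\le1+\frac{\rho_*-\rho}{\rho(1-\rho_*)}\le1+\frac{7h}\delta.$$

Thus $\rho_*^{1-h}\le\rho^\sigma$, and (4.6) implies (4.4). □

*Proof of Lemma 4.1.* With $G$ and $P$ as in Sect. 2, let $u=x'-x$ and $v=u+G(y'-y)$. Then $f-Ax'-By'=-Av$ and $\|B^{\rm t}x'-g\|_{\hat C^{-1}}^2=(ATu,u)$. From (1.2), (1.3) and (4.1),

$$(1-\delta)\|v\|_A+\frac{\|Pu\|_A}{\sqrt{2\kappa}}\le R\le2\|v\|_A+\sqrt{\frac\kappa{1-\delta}}\,\|Pu\|_A.$$

The right-hand side is at most $3\Lambda E$. Conversely, $u=(I-P)v+Pu$ and $G(y'-y)=Pv-Pu$. Hence

$$E\le2\big(\|v\|_A+\|Pu\|_A\big)\le2\sqrt2\,\Lambda R\le3\Lambda R.\qquad\square$$

## 5 Comparison of the convergence bounds

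Table 1 lists the asymptotic number of evaluations of $\Psi$ per decimal digit of accuracy. The entries for [7] come from formula (3.9) of that paper, with both inner accuracies equal to $\delta$ and two evaluations per iteration. The entries for the optimal factor are $\log10/\log(1/\rho)$. A dash means that [7, Theorem 3.1] does not apply.

**Table 1.** Evaluations of $\Psi$ per digit, to two significant figures

| $\kappa$ | Bound | $\delta=0.1$ | $\delta=0.3$ | $\delta=0.9$ |
|---|---|---|---|---|
| $10^2$ | [7, Theorem 3.1] | 850 | 880 | – |
| $10^2$ | optimal factor (1.4) | 15 | 23 | 240 |
| $10^4$ | [7, Theorem 3.1] | 85 000 | 87 000 | – |
| $10^4$ | optimal factor (1.4) | 140 | 220 | 2 200 |

These figures are values of worst-case bounds, not results of experiments, and they omit the constant prefactors. Algorithm 2.1 attains the optimal figures. For Algorithm 4.1 they must be divided by $\sigma$, and the one-time cost $k_0$ must be added. That cost can dominate at moderate accuracy, so Algorithm 2.1 is preferable when reasonable bounds for $\delta$, $\mu$ and $L$ are available.

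## References

1. C. Bacuta: Schur complements on Hilbert spaces and saddle point systems. J. Comput. Appl. Math. **225**, 581–593 (2009)
2. J. Bramble, J. Pasciak, A. Vassilev: Analysis of the inexact Uzawa algorithm for saddle point problems. SIAM J. Numer. Anal. **34**, 1072–1092 (1997)
3. X.-L. Cheng: On the nonlinear inexact Uzawa algorithm for saddle-point problems. SIAM J. Numer. Anal. **37**, 1930–1934 (2000)
4. I. Fomin, A. Gasnikov: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
5. S. Garcia, J. Mashreghi, W. Ross: Introduction to Model Spaces and their Operators. Cambridge University Press, 2016
6. G. Golub, Q. Ye: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. **21**, 1305–1320 (1999)
7. Q. Hu, J. Zou: Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems. Numer. Math. **93**, 333–359 (2002)
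8. Q. Hu, J. Zou: Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle-point problems. SIAM J. Optim. **16**, 798–825 (2006)
9. K. Ito, H. Xiang, J. Zou: An inexact Uzawa algorithm for generalized saddle-point problems and its convergence. arXiv:1408.5547 (2014)
10. A. Knyazev, I. Lashuk: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. **29**, 1267–1280 (2007)
11. L. Lessard, B. Recht, A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
12. Y. Nesterov: Introductory Lectures on Convex Optimization. Kluwer, Boston, 2004
13. I. Ozaslan, W. Wu, J. Chen, T. Georgiou, M. Jovanović: Automated algorithm design for convex optimization problems with linear equality constraints. arXiv:2509.20746 (2025)
14. V. Roulet, A. d'Aspremont: Sharpness, restart, and acceleration. SIAM J. Optim. **30**, 262–289 (2020)
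15. A. Salim, L. Condat, D. Kovalev, P. Richtárik: An optimal algorithm for strongly convex minimization under affine constraints. arXiv:2102.11079 (2021)
16. V. Simoncini, D. Szyld: Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM J. Sci. Comput. **25**, 454–477 (2003)
17. W. Wu, J. Chen, M. Jovanović, T. Georgiou: Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882 (2024)
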